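# Dissimilarity Bandits with an Unknown Seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In dissimilarity bandits, a learner seeks the two of $K$ arms whose mean vectors in $\mathbb R^d$ are farthest apart in a known seminorm. The sample complexity has one term per arm rather than one per pair. We study how far this guarantee extends when the seminorm is unknown, suitably normalized, and accessible through noisy scores of pairs. For $d\le2$, it survives up to logarithmic factors. For every $d\ge3$, it fails: some instances cost a factor of order $K$ more, even if the means are revealed. More precisely, for fixed $d$, a known minimum gap $\Delta$, noise level $\sigma\ge1$, and small error probability $\delta\le1/K$, the minimax sample complexity is of order
$$\frac{\sigma^2\log(1/\delta)}{\Delta^2}\Big(K+\min\big\{K^2,\;K\Delta^{-\frac12\lfloor\frac{d-1}2\rfloor},\;\Delta^{-\frac{d-1}2}\big\}\Big)$$
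whenever $d$ is odd or $d\le4$. For even $d\ge6$, this remains a lower bound, which we match within a factor of order $\Delta^{-1/4}$. The proofs reduce the problem to counting strictly antipodal pairs with a margin.

## 1 INTRODUCTION

Best-Arm Identification (BAI) asks for the best of finitely many options, with a prescribed confidence and few noisy samples (Even-Dar et al., 2002). When the options share structure, one sample can inform the learner about many of them. The *dissimilarity bandits* of Battellani, Metelli, and Trovò (2024) are an example. Their options are pairs of arms, and the value of a pair is a seminorm of the difference between two mean vectors. Their algorithm, `SED`, uses each estimated mean in $K-1$ pairs. Its complexity index $H\!P$ is therefore a sum over arms.

**Motivation** This saving relies on knowing the seminorm. In water monitoring, the application behind the model, one can measure fluorescence vectors without knowing which differences between them matter biologically. Battellani et al. (2024, Section 8) leave open the case of a dissimilarity that must be learned from feedback. We formalize it by giving the learner a noisy score for each pair it selects. Convexity still links different pairs, so one may hope to avoid testing all of them. We show that the answer depends on the dimension.

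**Original Contributions** Under the assumptions of Section 2, we give:

- an algorithm that knows neither the seminorm nor the gaps and retains the index $H\!P$, up to logarithms, for $d\le2$. For $d\ge3$, it raises the exponent of each gap from $2$ to $2+(d-1)/4$, which is optimal for odd $d$ (Sections 3 and 5);
- instances in every dimension $d\ge3$ that require $\Omega(K\cdot H\!P\log(1/\delta))$ rounds, as many as a search over all pairs up to logarithms (Section 4);
- upper and lower bounds, in every dimension, in terms of the number of *exposed pairs* of the means (Sections 3 and 4);
- the order of the largest possible number of exposed pairs, and hence the rate stated in the abstract, for odd $d$ and for $d\le4$ (Section 4).

The proofs are in Appendix A.

## 2 PROBLEM FORMULATION

**Notation** There are $K\ge3$ arms with means $\mu=(\mu_1,\dots,\mu_K)$ in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ are universal, while $c_d,C_d$ depend only on $d$. The value of a pair $e=\{i,j\}$ is $w_e=\|\mu_i-\mu_j\|$, and $w^*=\max_e w_e$.

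**Assumption 2.1 (Feedback).** *In each round, the learner selects a pair $e=\{i,j\}$. It receives two vectors with means $\mu_i,\mu_j$ and a score with mean $w_e$. All vector components and scores are independent and $\sigma^2$-subgaussian.*

**Assumption 2.2 (Unknown Seminorm).** *The learner knows only that $\|\cdot\|$ is a seminorm with $\|z\|\le|z|$ for all $z$, and that $w^*\le1$.*

Throughout, $\delta\in(0,1/10]$ and $\sigma\ge1$. The latter condition serves only to absorb rounding in the upper bounds.

**Optimality** The optimal pair $e^*$ is unique. Following Battellani et al. (2024), set
$$\Delta_e=w^*-w_e,\qquad \Delta_i^*=\min_{e\ni i}\Delta_e,\qquad H\!P=\sum_{i\notin e^*}\frac{\sigma^2}{(\Delta_i^*)^2}.$$
When the seminorm is known, `SED` uses $\widetilde O(H\!P\max\{d,\log(1/\delta)\})$ observations.

**Best-Arm Identification Framework** An algorithm is *$\delta$-correct* on a class of instances if, on each of them, it stops and returns $e^*$ with probability at least $1-\delta$. Its number of rounds is $\tau$. Let $\mathcal B(\Delta)$ be the class of instances with $\Delta_e\ge\Delta$ for all $e\ne e^*$. The minimax sample complexity is
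$$T_d(K,\Delta,\delta)=\inf\ \sup_{\mathcal B(\Delta)}\mathbb E[\tau],$$
where the infimum is over algorithms that are $\delta$-correct on $\mathcal B(\Delta)$.

**Definition 2.3 (Exposed Pairs).** *A pair $\{i,j\}$ is $\varepsilon$-exposed in $\mu$ if some $u\in\mathbb R^d$ satisfies*
$$\langle u,\mu_i-\mu_j\rangle=1,\qquad \varepsilon\le\langle u,\mu_k-\mu_j\rangle\le1-\varepsilon\quad\text{for all }k\notin\{i,j\}.$$
*Let $E(\mu,\varepsilon)$ be the number of such pairs. Let $E_d(K,\varepsilon)$ be its maximum over configurations of $K$ points in $\mathbb R^d$.*

The definition is invariant under invertible affine maps. It implies that $|\langle u,\mu_k-\mu_l\rangle|\le1-\varepsilon$ for every other pair $\{k,l\}$.

## 3 ALGORITHMS

### 3.1 Known Minimum Gap

On $\mathcal B(\Delta)$, the optimal pair is $\Delta$-exposed whatever the seminorm. The vectors can therefore be used to build a shortlist, and the scores to choose within it. To observe an arm, we pair it with any other arm.

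**Algorithm 1** (input: $\Delta,\delta$)

1. Observe each arm $\lceil1024\sigma^2\Delta^{-2}\max\{d,\log(2K/\delta)\}\rceil$ times. Let $x_i$ be its sample mean.
2. Keep $\{i,j\}$ if some $u$ with $|u|\le1$ satisfies $\langle u,x_i-x_j\rangle\le5/4$ and
$$\langle u,x_j\rangle+\tfrac34\Delta\le\langle u,x_k\rangle\le\langle u,x_i\rangle-\tfrac34\Delta\quad\text{for all }k\notin\{i,j\}.$$
3. For $s=1,2,\dots$, while at least two pairs remain, average $\lceil4\sigma^2\Delta^{-2}\log(2^{s+2}/\delta)\rceil$ fresh scores of each. Keep the better half, rounded up.
4. Return the remaining pair, or any pair if none remains.

**Theorem 3.1.** *For $\Delta\in(0,1]$, Algorithm 1 is $\delta$-correct on $\mathcal B(\Delta)$ and always satisfies*
$$\tau\le\frac{C\sigma^2}{\Delta^2}\Big(K\big(d+\log\tfrac K\delta\big)+E_d(K,\Delta/3)\log\tfrac1\delta\Big).$$
*With probability at least $1-\delta$, the bound also holds with $E(\mu,\Delta/3)$ in place of $E_d(K,\Delta/3)$.*

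### 3.2 Unknown Gaps

To compete with `SED`, we must discard each arm at a precision comparable to its own gap. We use scores in two ways. Low scores bound the values of other pairs by convexity. A high score shows that both of its arms should be kept.

The following routine is given points $y_i$, a precision $\rho$, and a threshold $\theta$. For a set $S$ of pairs, let $h_S(u)=\max_{\{i,j\}\in S}|\langle u,y_i-y_j\rangle|$, with $h_\emptyset=0$.

**Routine** `Screen`$(\theta)$. Start with no marked arms and an empty set $L$ of *low* pairs. At any time, let $O$ be the set of pairs with an unmarked arm. While some $u$ satisfies $h_L(u)<(1-\rho)h_O(u)$:

1. Choose such a $u$ that takes distinct values on distinct vectors $y_i-y_j$. This is possible because the condition on $u$ is open.
2. Choose $e\in O$ attaining $h_O(u)$, and obtain an estimate $\widehat w_e$.
3. If $\widehat w_e<\theta$, add $e$ to $L$. Otherwise, mark both arms of $e$.

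**Algorithm 2** (input: $\delta$). Initially, all arms are active. For $r=1,2,\dots$, while more than two arms are active:

1. Set $\rho=2^{-r}$ and $n_r=\lceil16\sigma^2\rho^{-2}\max\{d,\log(8K^2r^2/\delta)\}\rceil$. Average $n_r$ fresh observations of each active arm to obtain $x_i$.
2. If $d\ge3$, choose distinct points $y_i$ with $|y_i-x_i|\le3\rho$. If $d\le2$, work in $\mathbb R^2$ and discard the arms with $x_i$ farther than $2\rho$ from the boundary of $\operatorname{conv}\{x_k\}$. Move the other points by at most $3\rho$ to distinct points $y_i$ on a strictly convex closed curve approximating that boundary.
3. Run `Screen`$(+\infty)$, and let $W$ be the largest estimate obtained. Each $\widehat w_e$ is an average of $n_r$ fresh scores, computed at most once per phase.
4. Run `Screen`$(W-19\rho)$. Only the marked arms stay active.

Return the active arms.

**Theorem 3.2.** *With probability at least $1-\delta$, Algorithm 2 returns $e^*$ and*
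$$\tau\le C_d\sum_{i\notin e^*}\frac{\sigma^2\kappa_i}{(\Delta_i^*)^2}\log\frac{K\log(2/\Delta_i^*)}{\delta},\qquad \kappa_i=\begin{cases}\log K,&d\le2,\\ (\Delta_i^*)^{-(d-1)/4},&d\ge3.\end{cases}$$

In the plane, the guarantee of `SED` thus holds on every instance, up to logarithmic factors, without knowledge of the seminorm.

## 4 LOWER BOUND

We first show that a learner must pay for every exposed pair. Let $Z=\operatorname{conv}\{\mu_i-\mu_j\}$, and let $\Pi$ be the orthogonal projection onto its span. Define the seminorm
$$\gamma(z)=\min\{t\ge0:\Pi z\in tZ\}.$$
Dilating $\mu$ makes $\gamma\le|\cdot|$ without changing the exposed pairs.

**Theorem 4.1.** *Let $\Delta\le1/32$, and let $\mu$ satisfy $\gamma\le|\cdot|$ and $E(\mu,4\Delta)\ge1$. There is a Gaussian instance in $\mathcal B(\Delta)$ with means $\mu$ on which every algorithm that is $\delta$-correct on $\mathcal B(\Delta)$ has*
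$$\mathbb E[\tau]\ge\big(E(\mu,4\Delta)-1\big)\frac{\sigma^2}{2\Delta^2}\log\frac1{2.4\delta}.$$
*This holds even if the learner is given $\mu$ and is told that $(1-2\Delta)\gamma\le\|\cdot\|\le\gamma$.*

Theorems 3.1 and 4.1 leave a purely geometric question. Define
$$\alpha_d=\tfrac12\big\lfloor\tfrac{d-1}2\big\rfloor,\qquad \Phi_d(K,\varepsilon)=\min\big\{K^2,\ K\varepsilon^{-\alpha_d},\ \varepsilon^{-(d-1)/2}\big\}.$$

**Theorem 4.2.** *For every $d\ge1$ and $\varepsilon\in(0,1/8]$,*
$$\tfrac19\Phi_d(K,8\varepsilon)\le E_d(K,\varepsilon)\le C_d\min\{K^2,\varepsilon^{-(d-1)/2}\}.$$
*Moreover, $E_2(K,\varepsilon)\le4K$ and $E_4(K,\varepsilon)\le CK\varepsilon^{-1/2}$. Hence $E_d$ and $\Phi_d$ agree, up to factors depending only on $d$, when $d$ is odd or $d\le4$.*

For odd $d$, the middle term of $\Phi_d$ is the geometric mean of the other two and can be dropped. For $d=4$, it gives a separate regime, whose upper bound is the main geometric step.

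**Corollary 4.3 (Minimax Rate).** *Let $\Delta\le1/32$ and $\Phi=\Phi_d(K,\Delta)$. If $d$ is odd or $d\le4$, then*
$$c_d\,(K+\Phi)\log\tfrac1\delta\ \le\ \frac{\Delta^2}{\sigma^2}\,T_d(K,\Delta,\delta)\ \le\ C_d\big(K\log\tfrac K\delta+\Phi\log\tfrac1\delta\big).$$
*For even $d\ge6$, the lower bound still holds. So does the upper bound, except that $\Phi$ is replaced by $\Delta^{-1/4}\Phi$ when $\Delta^{-(d-2)/4}<K<\Delta^{-d/4}$.*

**Corollary 4.4 (One Term per Pair).** *Let $K\ge4$. Suppose either that $d\ge3$ and $\Delta=1/(32K^2)$, or that $d\ge2\lceil\log_2K\rceil+1$ and $\Delta=1/128$. On some instance in $\mathcal B(\Delta)$, every algorithm that is $\delta$-correct on $\mathcal B(\Delta)$ has*
$$\mathbb E[\tau]\ge c\,\frac{K^2\sigma^2}{\Delta^2}\log\frac1\delta\ge c\,K\cdot H\!P\log\frac1\delta.$$

## 5 DISCUSSION

| Seminorm | Dimension | Rate |
|---|---|---|
| Known | any fixed $d$ | $K$ |
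| Unknown | $d\le2$ | $K$ |
| Unknown | $d=3$ | $K+\min\{K^2,\Delta^{-1}\}$ |
| Unknown | $d=4$ | $K+\min\{K^2,K\Delta^{-1/2},\Delta^{-3/2}\}$ |
| Unknown | odd $d\ge5$ | $K+\min\{K^2,\Delta^{-(d-1)/2}\}$ |

Table 1: Minimax rates in units of $\sigma^2\Delta^{-2}\log(1/\delta)$, for $\delta\le1/K$ and $\Delta\le1/32$, up to factors depending on $d$.

### 5.1 Arms Versus Pairs

Successive elimination on the scores alone has complexity index $\sum_{e\ne e^*}\sigma^2/\Delta_e^2\le K\cdot H\!P$. On the instances of Corollary 4.4, it is therefore optimal up to logarithms, although it ignores the vectors entirely.

An index with one term per arm requires a larger exponent. Suppose an algorithm answers correctly within $\widetilde O(\sum_{i\notin e^*}\sigma^2(\Delta_i^*)^{-2-\alpha})$ rounds with probability $1-\delta$ on every instance. Truncating it gives $T_d\le\widetilde O(K\sigma^2\Delta^{-2-\alpha})$. For $d\ge3$, Corollary 4.3 with $K=\lceil\Delta^{-\alpha_d}\rceil$ and $\Delta\to0$ then forces $\alpha\ge\alpha_d$. For odd $d\ge3$, the exponent in Theorem 3.2 cannot be improved.

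### 5.2 Approximately Known Seminorms

Suppose a known seminorm $g\le|\cdot|$ satisfies $(1-\Delta/2)g\le\|\cdot\|\le g$. On $\mathcal B(\Delta)$, replacing $\|\cdot\|$ by $g$ raises each suboptimal value by at most $\Delta/2$ and does not lower the optimal one. Every gap is at worst halved, so `SED` keeps its guarantee when run with $g$. In contrast, the bound of Corollary 4.4 holds at relative error $2\Delta$, by Theorem 4.1. The worst-case tolerance of the per-arm guarantee to misspecification is thus determined within a factor of four.

## 6 RELATED WORKS

**Structured Identification** The closest work is that of Battellani et al. (2024), whose bounds concern a known seminorm. Mason et al. (2019) and Jali et al. (2020) use noisy distance queries for nearest-neighbor graphs and greedy $k$-center, respectively. Hanneke and Wang (2024) characterize learnability for general reward classes, but their parameter does not determine the sample complexity. The last stage of Algorithm 1 is a form of median elimination (Even-Dar et al., 2002). Our change of measure follows Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016).

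**Antipodal Pairs** As $\varepsilon\to0$, exposed pairs become the strictly antipodal pairs of Grünbaum (1963). Their maximum number is known to be linear in the plane and quadratic from dimension three (Makai and Martini, 1991). Swanepoel and Valtr (2010) relate such configurations to diameters in normed spaces, and Erdős and Füredi (1983) construct exponentially large strictly antipodal sets. These counts do not track the margin, which sets the statistical cost here. Our construction is a quantitative version of the familiar one with convex pieces in complementary directions (see Fukuda and Weibel, 2007). Steinerberger (2025) and Korsky (2026) study a different quantity, comparing nearly diametral Euclidean pairs with close pairs.

**Convex Approximation** The bound $\varepsilon^{-(d-1)/2}$ and its packing proof go back to Dudley (1974) and Bronshtein and Ivanov (1975). We phrase that proof through the parametrization of Minty (1962). For odd $d$, Theorem 4.2 combines these classical ingredients with the construction above. To our knowledge, the bound for $d=4$ is new. Its random perturbation is in the spirit of Clarkson and Shor (1989). The step of separating and then maximizing in `Screen` is borrowed from Clarkson (1994), and the planar analysis uses a theorem of Tiwary (2014).

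## 7 CONCLUSION

With noisy pair scores, the per-arm guarantee for dissimilarity bandits extends to unknown seminorms, up to logarithms, exactly when $d\le2$. In higher dimensions, the additional minimax cost is governed by the number of exposed pairs.

Three gaps remain. We do not determine $E_d$ for even $d\ge6$ in the range singled out in Corollary 4.3. We attain the sharp rate for $d=4$ only when $\Delta$ is known. Finally, for $\delta>1/K$, our bounds on the term linear in $K$ differ by up to a factor of order $\log K$.

## A Proofs

We use the following known facts.

- **Concentration** (Battellani et al., 2024, Lemma A.1). With probability at least $1-\beta$, the average of $n$ observations of an arm is within Euclidean distance $4\sqrt{\sigma^2\max\{d,\log(1/\beta)\}/n}$ of its mean.
- **Change of measure** (Kaufmann et al., 2016, Lemma 1, with pairs as arms). Suppose an algorithm is $\delta$-correct on two Gaussian instances with different optimal pairs. Let $\nu_f,\nu'_f$ be their feedback laws for pair $f$, and let $N_f$ count the rounds that select $f$. Then $\sum_f\mathbb E_\nu[N_f]\,\mathrm{KL}(\nu_f,\nu_f')\ge\log\frac1{2.4\delta}$.
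- **John's theorem.** A convex body of dimension at most $d$ has an invertible affine image lying between the balls of radii $1$ and $d$, centered at $0$, in its span. For an origin-symmetric body, the map can be taken linear.
- **Planar Minkowski sums** (Tiwary, 2014). Call a set convexly independent if all its points are vertices of its convex hull. If $P,Q\subset\mathbb R^2$ are convexly independent and each has $m\ge2$ points, then every convexly independent subset of $P+Q$ has at most $Cm\log m$ points.
- **Norming vectors** (Hahn–Banach). For each $z$, some $u$ satisfies $\langle u,z\rangle=\|z\|$ and $|\langle u,\cdot\rangle|\le\|\cdot\|$. Assumption 2.2 gives $|u|\le1$.

Let $e^*=\{i^*,j^*\}$, and let $u^*$ be a norming vector of $\mu_{i^*}-\mu_{j^*}$. For $k\notin e^*$, we have $\langle u^*,\mu_k-\mu_{j^*}\rangle\le w^*-\Delta_k^*$ and $\langle u^*,\mu_{i^*}-\mu_k\rangle\le w^*-\Delta_k^*$. Therefore,
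$$\langle u^*,\mu_{j^*}\rangle+\Delta_k^*\le\langle u^*,\mu_k\rangle\le\langle u^*,\mu_{i^*}\rangle-\Delta_k^*.\tag{1}$$

### A.1 Two Packing Lemmas

**Lemma A.1.** *If $\langle y-y',p-p'\rangle\ge\eta>0$, then $|(y+p)-(y'+p')|\ge2\sqrt\eta$. A family in $\mathbb R^n\times\mathbb R^n$ whose members satisfy this hypothesis pairwise, and have $|y|,|p|\le R$, has at most $(1+2R/\sqrt\eta)^n$ members.*

*Proof.* The first claim follows from $|a+b|^2\ge4\langle a,b\rangle$. For the second, the open balls of radius $\sqrt\eta$ about the points $y+p$ are disjoint and lie in a ball of radius $2R+\sqrt\eta$. ∎

**Lemma A.2.** *Let $\varepsilon\in(0,1]$. Suppose $z_1,\dots,z_q,u_1,\dots,u_q\in\mathbb R^d$ satisfy $\langle u_t,z_t\rangle=1$ and $|\langle u_t,z_s\rangle|\le1$ for all $s,t$, and $\langle u_t,z_s\rangle\le1-\varepsilon$ for $s<t$. Then $q\le C_d\varepsilon^{-(d-1)/2}$.*

*Proof.* Restrict the $u_t$ to the span of the $z_t$. Put $\operatorname{conv}\{\pm z_t\}$ in John's position, transforming the $u_t$ dually. Then $|z_t|\le d$ and $\langle u_t,z_t\rangle\ge|u_t|$. Rescale each $u_t$ to lie on the boundary of $[-1,1]^d$, so that $\langle u_t,z_t\rangle\ge1$. For $s<t$,
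$$\langle u_t-u_s,z_t-z_s\rangle=\langle u_t,z_t-z_s\rangle+\langle u_s,z_s-z_t\rangle\ge\varepsilon.$$
Vectors $u_t$ on the same facet of the cube agree in one coordinate. Deleting that coordinate and applying Lemma A.1 to each facet gives $q\le2d(1+2d/\sqrt\varepsilon)^{d-1}$. ∎

### A.2 Proof of Theorem 3.1

With probability at least $1-\delta/2$, all arms satisfy $|x_i-\mu_i|\le\Delta/8$. On this event, (1) shows that $e^*$ passes Step 2 with $u=u^*$. Also, any pair that passes has true margins at least $\Delta/2$, and $0<\langle u,\mu_i-\mu_j\rangle\le3/2$. It is therefore $(\Delta/3)$-exposed in $\mu$.

Even outside this event, each pair that passes is $(3\Delta/5)$-exposed in $(x_i)$. Thus at most $E_d(K,\Delta/3)$ pairs pass.

Suppose $e^*$ is among the $M$ pairs present at stage $s$. Any other pair matches or exceeds its average score with probability at most $\delta2^{-s-2}$. Removing $e^*$ requires at least $M/2$ such pairs. By Markov's inequality, this has probability at most $\delta2^{-s-1}$. These probabilities sum to at most $\delta/2$.

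Each stage keeps at most two thirds of the pairs. Summing over stages, Step 3 uses at most $C\sigma^2\Delta^{-2}\log(1/\delta)$ rounds per shortlisted pair. Adding Step 1 gives the bound. ∎

### A.3 Proof of Theorem 3.2

By concentration and a union bound, the following event has probability at least $1-\delta$: in every phase, all computed estimates satisfy $|x_i-\mu_i|\le\rho$ and $|\widehat w_e-w_e|\le\rho$. We work on this event.

*Correctness.* Suppose both optimal arms are active at the start of a phase. Uniqueness of $e^*$ gives $w^*>0$, so $v=u^*/|u^*|$ is defined. By (1), $\langle v,x_k\rangle\le\langle v,x_{i^*}\rangle+2\rho$ for all active $k$. Hence $x_{i^*}$ is within $2\rho$ of the boundary of $\operatorname{conv}\{x_k\}$. The same holds for $x_{j^*}$, so both arms survive Step 2.

For $e=\{i,j\}$, let $v_e=\|y_i-y_j\|$. Since $|y_i-\mu_i|\le4\rho$, we have $|v_e-w_e|\le8\rho$.

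Suppose a call to `Screen` ends with $e^*\in O$. Then $h_L\ge(1-\rho)h_O$. Since $y_{i^*}\ne y_{j^*}$, the set $L$ is nonempty. Evaluating at a norming vector of $y_{i^*}-y_{j^*}$ gives some $e\in L$ with
$$v_e\ge(1-\rho)v_{e^*}\ge w^*-9\rho,\qquad\text{and hence}\qquad\widehat w_e\ge w^*-18\rho.\tag{2}$$

The first call marks no arm, so (2) yields $w^*-18\rho\le W\le w^*+\rho$. In the second call, every low pair has $\widehat w_e<W-19\rho\le w^*-18\rho$. By (2), both optimal arms must be marked.

Every marked arm belongs to a pair with $w_e\ge W-20\rho\ge w^*-38\rho$. Consequently,
$$\text{arm }i\text{ is active in phase }r\text{ only if }\Delta_i^*\le76\cdot2^{-r}.\tag{3}$$
For $r=1$, this follows from $\Delta_i^*\le1$. The algorithm therefore stops and returns $e^*$.

*Cost.* Consider one call to `Screen` in a phase with $m$ active arms. Each estimate that reaches the threshold marks a new arm, so there are at most $m$ of them.

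List the low pairs in the order of selection. Let $u_t$ be the vector used to select the $t$-th, and let $z_t$ be its difference $y_i-y_j$. Choose the sign of $z_t$ and the scale of $u_t$ so that $\langle u_t,z_t\rangle=1$. At that moment, earlier low pairs were in $L$, so $|\langle u_t,z_s\rangle|<1-\rho$ for $s<t$. Later ones were in $O$, because $O$ only shrinks, so $|\langle u_t,z_s\rangle|\le1$ for $s>t$.

In particular, the $z_t$ are distinct. By Lemma A.2, their number is at most
$$\min\{m^2,C_d\rho^{-(d-1)/2}\}\le C_d\,m\rho^{-(d-1)/4}.$$

For $d\le2$, there is a second bound. Our choice of $u_t$ makes $z_t$ its unique maximizer among the $z_s$. The $z_t$ therefore form a convexly independent subset of $Y+(-Y)$, where $Y=\{y_i\}$ is convexly independent. By Tiwary's theorem, there are at most $Cm\log m$ of them.

Phase $r$ thus costs at most $C_dmn_r\log K$ rounds for $d\le2$, and at most $C_dmn_r2^{r(d-1)/4}$ for $d\ge3$. At least $m/3$ active arms lie outside $e^*$. Charge the phase to these arms in equal shares. For each arm, summing the geometrically growing charges over the phases allowed by (3) gives the stated bound. ∎

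### A.4 Proof of Theorem 4.1

For each pair $f=\{i,j\}$, let $z_f=\mu_i-\mu_j$, with either sign. Then $\gamma(z_f)\le1$. Let $\mathcal E$ be the set of $4\Delta$-exposed pairs. For $e\in\mathcal E$, choose an exposing vector $u_e$ in the span of $Z$, and set $\varphi_e=|\langle u_e,\cdot\rangle|$. Then
$$\varphi_e\le\gamma,\qquad\varphi_e(z_e)=1,\qquad\varphi_e(z_f)\le1-4\Delta\quad(f\ne e).$$

Fix $e_0\in\mathcal E$. For $e\in\mathcal E\setminus\{e_0\}$, define
$$\|z\|_{(0)}=\max\{(1-2\Delta)\gamma(z),\,(1-\Delta)\varphi_{e_0}(z)\},\qquad\|z\|_{(e)}=\max\{\|z\|_{(0)},\varphi_e(z)\}.$$
These are seminorms between $(1-2\Delta)\gamma$ and $\gamma$. Under $\|\cdot\|_{(0)}$, the pair $e_0$ has value $1-\Delta$ and all others have value at most $1-2\Delta$. Under $\|\cdot\|_{(e)}$, the pair $e$ has value $1$ and all others have value at most $1-\Delta$. With Gaussian noise of variance $\sigma^2$, all these instances belong to $\mathcal B(\Delta)$. Their observation vectors have identical laws.

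Let $S_e$ be the set of pairs whose values differ under $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(e)}$. Each difference is at most $2\Delta$. We claim that the sets $S_e$ are disjoint.

A pair with $z_f=0$ belongs to none of them. For any other pair $f$, fix a representation $z_f=\gamma(z_f)\sum_g\lambda_gz_g$ with $\sum_g|\lambda_g|\le1$. Then
$$\varphi_e(z_f)\le\gamma(z_f)\big(1-4\Delta+4\Delta|\lambda_e|\big).$$
Membership in $S_e$ requires $\varphi_e(z_f)>(1-2\Delta)\gamma(z_f)$, and hence $|\lambda_e|>1/2$. This can hold for at most one $e$, which proves the claim.

The change of measure between instances $(0)$ and $(e)$ gives
$$\frac{2\Delta^2}{\sigma^2}\sum_{f\in S_e}\mathbb E_{(0)}[N_f]\ge\log\frac1{2.4\delta}.$$
Summing over $e\in\mathcal E\setminus\{e_0\}$ completes the proof. ∎

### A.5 Proof of Theorem 4.2

**Construction.** Let $n_1=\lceil(d-1)/2\rceil$, $n_2=\lfloor(d-1)/2\rfloor$, $s=\sqrt{8\varepsilon}\le1$, and $k=\lfloor K/2\rfloor\ge K/3$. The balls of radius $s$ about a maximal $s$-separated subset of the unit ball of $\mathbb R^n$ cover that ball. Such a subset therefore has at least $s^{-n}$ points.

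For $l=1,2$, choose an $s$-separated set $S_l$ in the unit ball of $\mathbb R^{n_l}$ with between $\min\{k,s^{-n_l}\}$ and $k$ points. Place arms at
$$a_p=\Big(p,\,0,\,\frac{3-|p|^2}2\Big)\quad(p\in S_1),\qquad b_q=-\Big(0,\,q,\,\frac{3-|q|^2}2\Big)\quad(q\in S_2).$$
Place any remaining arms at the origin. For $u=(p,q,1)$,
$$\langle u,a_{p'}\rangle=\frac{3+|p|^2-|p-p'|^2}2\in[0,2],\qquad\langle u,b_{q'}\rangle=-\frac{3+|q|^2-|q-q'|^2}2\in[-2,0].$$
Thus $a_p$ is the maximizer and $b_q$ the minimizer, each with margin at least $s^2/2=4\varepsilon$. Their values differ by at most $4$, so the pair is $\varepsilon$-exposed. The number of these pairs is at least
$$\min\{k^2,\,ks^{-n_2},\,s^{-(d-1)}\}\ge\tfrac19\Phi_d(K,8\varepsilon).$$

**General upper bound.** The differences of the exposed pairs and their exposing vectors satisfy Lemma A.2 in any order. The bound $K^2$ is immediate.

**Reduction for $d\in\{2,4\}$.** Put $\operatorname{conv}\{\mu_k\}$ in John's position, and take the exposing vectors in its span. Rescale each to lie on the boundary of $[-1,1]^d$. The values $\langle u,\mu_k\rangle$ then span an interval of length at least $2$, so both margins are at least $2\varepsilon$.

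After exchanging the two arms if necessary, some coordinate of $u$ equals $1$. At the cost of a factor $d$, it suffices to treat one coordinate, say the last. Write $u=(y,1)$ with $y\in Q=[-1,1]^{d-1}$, and set
$$f_k(y)=\langle(y,1),\mu_k\rangle/d,\qquad g_k=-f_k,\qquad\eta=2\varepsilon/d.$$
These affine functions have gradients of norm at most $1$. Call $y\in Q$ a *witness* for the ordered pair $e=(i,j)$ if
$$f_i(y)-f_k(y)\ge\eta\quad(k\ne i),\qquad g_j(y)-g_k(y)\ge\eta\quad(k\ne j).\tag{4}$$
We must count the pairs that have a witness.

For $d=2$, each of $\max_kf_k$ and $\max_kg_k$ has at most $K-1$ breakpoints. They cut $Q$ into at most $2K-1$ intervals, each containing witnesses for at most one pair. No breakpoint is a witness. Hence $E_2(K,\varepsilon)\le4K$.

**The case $d=4$.** For $e=(i,j)$, let $p_e=\nabla f_i+\nabla g_j$. Let $y_e,y_{e'}$ be witnesses for distinct pairs. By (4), the function $f_i+g_j$ of each pair exceeds that of the other by at least $\eta$ at its own witness. Adding the two inequalities gives, in particular,
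$$\langle y_e-y_{e'},p_e-p_{e'}\rangle\ge\eta.\tag{5}$$

For a convex set $P\subset\mathbb R^3$, the normal cone at $y\in P$ is
$$N_P(y)=\{\nu:\langle\nu,y'-y\rangle\le0\text{ for all }y'\in P\}.$$
Call $y$ a *sharp point* of $P$ if this cone contains two linearly independent vectors at an angle of at least $\pi/3$.

*Claim. For any convex $P$, at most $864/\sqrt\eta$ pairs have a witness that is a sharp point of $P$.*

For each such pair, $N_P(y_e)$ contains a planar circular sector $\Sigma_e$ with apex $0$, radius $1$, and angle $\pi/3$. If $\nu\in\Sigma_e$ and $\nu'\in\Sigma_{e'}$, then $\langle y_e-y_{e'},\nu-\nu'\rangle\ge0$. By (5) and Lemma A.1, the sets $y_e+p_e+\Sigma_e$ are at mutual distance at least $2\sqrt\eta$. Their open $\sqrt\eta$-neighborhoods are disjoint, have volume at least $\pi\sqrt\eta/3$ each, and lie in a ball of radius $6$. Comparing volumes proves the claim.

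The witnesses of a pair form a compact polytope. For each pair that has a witness, choose a vertex $y_e$ of this polytope.

First consider vertices on a given facet of $Q$. By (5) and Lemma A.1 in dimension two, they account for at most $\min\{K^2,25/\eta\}\le5K/\sqrt\eta$ pairs. The six facets contribute at most $30K/\sqrt\eta$.

At every other vertex, three constraints of (4) with linearly independent gradients are tight. Two of them belong to the same family. Let $N$ be the number of pairs for which this family is $(f_k)$. For each of these pairs, there are $k,l$ such that
$$f_k(y_e)=f_l(y_e)=f_i(y_e)-\eta,$$
and $\nabla f_i,\nabla f_k,\nabla f_l$ form a nondegenerate triangle.

Now lower each of $f_1,\dots,f_K$ by $\eta$, independently with probability $1/2$. Let $P_t$ be the convex set on which the $t$-th resulting function is maximal. With probability $1/8$, the function $f_i$ is lowered while $f_k$ and $f_l$ are not. On this event, all three attain the maximum at $y_e$.

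The triangle of gradients has an angle of at least $\pi/3$ at some vertex $\nabla f_t$, with $t\in\{i,k,l\}$. For both other indices $t'$, the vector $\nabla f_{t'}-\nabla f_t$ belongs to $N_{P_t}(y_e)$. Thus $y_e$ is a sharp point of $P_t$.

Apply the claim to the $K$ sets $P_t$ and take expectations. This gives $N/8\le864K/\sqrt\eta$. The same argument applies to the family $(g_k)$, so $E_4(K,\varepsilon)\le CK/\sqrt\varepsilon$. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.3.* We first prove the lower bound linear in $K$, which holds even for a known seminorm. Take $\|z\|=|z_1|$. Place the arms on the first axis at $0$, $1-\Delta$, and $1-2\Delta$, the last with multiplicity $K-2$. For each $i\ge3$, moving arm $i$ to $1$ changes the optimal pair. All these Gaussian instances lie in $\mathcal B(\Delta)$.

A round involving arm $i$ contributes divergence at most $4\Delta^2/\sigma^2$, and other rounds contribute none. Each round involves two arms, so the change of measure yields
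$$\mathbb E[\tau]\ge\frac{(K-2)\sigma^2}{8\Delta^2}\log\frac1{2.4\delta}.$$
Together with Theorems 4.1 and 4.2, this proves the lower bound.

The upper bound follows from Theorems 3.1 and 4.2. For even $d\ge6$, it remains to note that the ratio $\min\{K^2,\Delta^{-(d-1)/2}\}/\Phi$ equals $1$ outside the stated range and is at most $\Delta^{-1/4}$ inside it. ∎

*Proof of Corollary 4.4.* In both cases, $\Phi_d(K,32\Delta)=K^2$. Theorem 4.2 gives a configuration with at least $K^2/9$ pairs that are $4\Delta$-exposed. For $K\ge4$, we have $K^2/9-1\ge cK^2$. Dilate this configuration, apply Theorem 4.1, and use $H\!P\le K\sigma^2/\Delta^2$. ∎
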